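# Minimax Estimation of the Principal Component Variances of Repeated Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis of log-densities is usually based on $m$ observations from each of $n$ subpopulations. We determine how accurately its eigenvalues can be estimated when the densities are bounded above and below and have Hölder smoothness $\beta>1/2$. Suppose that $m$ is at least a fixed positive power of $n$. For an eigenvalue of fixed index that is bounded away from zero, the minimax rate is
$$n^{-1/2}+\max_{j\ge2}\,(nm^j)^{-\beta j/\{(2\beta+1)j-1\}}.$$
The total variance and the fraction of variation explained have the same rate on this class. Every $j$ dominates in some range of $m$, so there are infinitely many phase transitions. For $\beta=2$, root-$n$ estimation is possible if and only if $m\gtrsim n^{1/16}$, whereas the available guarantee for pre-smoothing requires $m\gtrsim n^{3/4}$. We also give bounds for smaller $m$, and show that the root-$n$ threshold for the mean and covariance functions is $m\asymp n^{1/(2\beta)}$.

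**Keywords:** Centered log-ratio transformation; Functional principal component analysis; Minimax lower bound; Phase transition; U-statistics.

## 1 Introduction

A common way to summarize a population of densities is to apply functional principal component analysis (FPCA) after a nonlinear transformation (Hron et al. 2016; Petersen and Müller 2016). Qiu, Dai, and Zhu (2024) use the centered logarithm and turn the leading components into exponential families for fitting small subpopulations. The eigenvalues are the prior variances in their shrinkage estimator, and they determine the fraction of variation explained (FVE). We ask how large the training samples must be for these quantities to be estimated well.

Qiu et al. pre-smooth $n$ training samples of size at least $m$ with bandwidth $h$. For twice differentiable densities, Proposition S5.3 and Corollary S5.2 of their supplement bound the errors in the mean, covariance, and eigenvalues by
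$$O_p\{n^{-1/2}+h^2+(nmh)^{-1/2}+(mh)^{-1}\}.$$
This is at best $n^{-1/2}+m^{-2/3}$, and it is root-$n$ only when $m\gtrsim n^{3/4}$.

Much more is known when curves are observed with additive noise. Eigenvalues are then root-$n$ estimable even with bounded $m$ (Hall, Müller, and Wang 2006), and the mean has a single phase transition (Cai and Yuan 2011). Chang and Hu (2026) treat manifold-valued curves.

For random measures, Gachon, Bigot, and Cazelles (2026) obtain covariance rates $n^{-1/2}+m^{-\alpha}$ under several embeddings, with a matching lower bound in the dense regime. Minimax rates for quantile covariance kernels are given in arXiv:2612.35086. Shirota (2026) studies identification and minimax estimation of nonlinear latent covariances under replication. For sparsely sampled log-densities, Steyer and Greven (2023) fit a finite-dimensional Gaussian model. To our knowledge, the minimax rate for the eigenvalues of log-densities with an unrestricted score distribution has not been determined.

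We find this rate for the leading eigenvalues, assumed bounded away from zero. At the smoothness $\beta=2$ used by Qiu et al., its first four regimes are as follows.

| Sample size per subpopulation | Minimax rate |
|---|---|
| $m\ge n^{1/16}$ | $n^{-1/2}$ |
| $n^{1/25}\le m\le n^{1/16}$ | $(nm^2)^{-4/9}$ |
| $n^{1/53}\le m\le n^{1/25}$ | $(nm^3)^{-3/7}$ |
| $n^{1/91}\le m\le n^{1/53}$ | $(nm^4)^{-8/19}$ |

The list continues indefinitely, and the rates approach $n^{-2/5}$.

To see where the regimes come from, add independent bumps of width $1/D$ and height $D^{-\beta}$ to each density. Changing the $j$th moment of the bump heights, with lower moments held fixed, can move an eigenvalue by $D^{-\beta j}$. The change is visible only when $j$ observations from the same subpopulation fall in the same bump. There are about $nD(m/D)^j$ such coincidences, and each carries information of order $D^{-2\beta j}$. Setting the total information to one gives the $j$th rate.

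Several tools are classical. The term $j=2$ with $n=1$ is the rate for integral functionals of one density (Bickel and Ritov 1988; Birgé and Massart 1995). Our lower bound combines their random bumps with moment matching (Lepski, Nemirovski, and Spokoiny 1999). Failure of identification at a fixed group size is familiar from mixture models (Vandermeulen and Scott 2019). Our estimator uses the decomposition of Hoeffding (1948) and selective truncation of multiresolution U-statistics, an idea found in Kerkyacharian and Picard (1996) and Robins et al. (2008). Here all orders must be controlled together, because each one determines the rate somewhere.

Section 2 gives the model and the estimators, and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2 Models and Methods

### 2.1 Data Setup and Assumptions

Let $p_1,\dots,p_n$ be independent copies of a random density $p$ on $\mathcal T=[0,1]$. Its distribution $\Pi$ is the *population*. Given the densities, we observe independent $X_{i1},\dots,X_{im}\sim p_i$, where $n,m\ge2$. For unequal sample sizes, the upper bounds apply with $m$ the smallest size.

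Write $f=\psi p=\log p-\int_{\mathcal T}\log p$. Let $\mu$ and $G$ be the mean and covariance functions of $f$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\varphi_l$. The total variance and the FVE of the first $k$ components are
$$V=\sum_{l\ge1}\lambda_l,\qquad F_k=V^{-1}\sum_{l\le k}\lambda_l .$$

Fix $\beta>1/2$, $M>1$, $k\ge1$, and $\delta>0$. Put $\beta_0=\lceil\beta\rceil-1$ and $\gamma=2\beta+1$. We use two assumptions.

**(B1)** The population is supported on the set $\mathcal P$ of densities satisfying $1/M\le p\le M$ and $|p^{(\beta_0)}(s)-p^{(\beta_0)}(t)|\le M|s-t|^{\beta-\beta_0}$.

**(B2)** $\lambda_k\ge\delta$.

Condition (A1) of Qiu et al. implies (B1) with $\beta=2$ and a suitable $M$. No eigengap is assumed. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\beta,M,k,\delta$. Further dependence is indicated where it occurs.

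### 2.2 Proposed Estimators

#### 2.2.1 Expanding the Logarithm

For $l\ge0$, let $Q_l$ be the $L^2$ projection onto piecewise polynomials of degree at most $\beta_0$ on $2^{l+l_0}$ equal intervals. Put $\Delta_0=Q_0$ and $\Delta_l=Q_l-Q_{l-1}$.

For $p\in\mathcal P$, the function $u=1-p/M$ takes values in $[0,1-M^{-2}]$, and
$$\ell p:=-\log(p/M)=\sum_{j\ge1}u^j/j .$$
Taylor's theorem gives $\|u-Q_lu\|_\infty\le C2^{-\beta(l+l_0)}$. We can therefore fix $l_0\ge1$ and positive numbers $b_l$, independent of $p$, such that
$$\|\Delta_lu\|_\infty\le b_l\le2^{-\beta l},\qquad \rho:=\sum_{l\ge0}b_l<1.\tag{2.1}$$
The kernel $\Delta_l(t,x)$ is bounded by $C2^l$ and vanishes when $|t-x|>2^{-l}$. Hence there is $A\ge1$ such that, for $X\sim p\in\mathcal P$,
$$M^{-2}E|\Delta_l(t,X)\Delta_l(t',X)|\le A2^l\,1\{|t-t'|\le2^{1-l}\}.\tag{2.2}$$

#### 2.2.2 Estimating Product Moments

Consider first a *paired model*. It has $n$ independent copies of a random pair $(p,q)\in\mathcal P^2$ with arbitrary joint law. From each density we have $m$ observations, all conditionally independent. The target is
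$$\Theta(\nu)=E\int \ell p(s)\,\ell q(t)\,\nu(ds,dt),$$
where $\nu$ is a signed measure with $|\nu|(\mathcal T^2)\le1$.

There are two versions of the estimator, indexed by $\chi\in\{0,1\}$. Version $\chi=0$ applies to every such $\nu$. Version $\chi=1$ requires that $\nu$ be *diffuse*, meaning that both marginals of $|\nu|$ are bounded by Lebesgue measure.

A *word* is a sequence $\omega=(l_1,\dots,l_j\mid l_{j+1},\dots,l_{j+j'})$ of nonnegative integers with $j,j'\ge1$. For $i\le j$, set $t_i=s$ and $u_i=\Delta_{l_i}(1-p/M)(s)$. For $i>j$, set $t_i=t$ and $u_i=\Delta_{l_i}(1-q/M)(t)$. By (2.1), the expansion
$$\int\ell p(s)\,\ell q(t)\,d\nu=\sum_\omega\frac{T_\omega}{jj'},\qquad T_\omega=\int\prod_iu_i\,d\nu,\tag{2.3}$$
converges absolutely.

For $j,j'\le m$, define $\hat T_\omega$ by replacing each $u_i$ with $1\{l_i=0\}-\Delta_{l_i}(t_i,X)/M$. Different positions receive different observations $X$ from the appropriate sample, and we average over all such assignments. Then $E(\hat T_\omega\mid p,q)=T_\omega$.

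For $\mathbf l\in\mathbb N_0^r$, write $|\mathbf l|$ for the sum of its entries and set
$$x_r=n^{-1/2}(Ar/m)^{r/2},\qquad \sigma(\mathbf l)=x_r2^{(|\mathbf l|-\chi\max\mathbf l)/2}.$$
For a set $S$ of positions in a word, let $\mathbf l_S=(l_i)_{i\in S}$ and $b_S=\prod_{i\in S}b_{l_i}$. Let $J=\lfloor\kappa m\rfloor$, where the constant $\kappa\in(0,1)$ is chosen in Section 4.2. We *retain* $\omega$ if
$$j+j'\le J\quad\text{and}\quad\sigma(\mathbf l_S)\le b_S\ \text{ for every nonempty }S.\tag{2.4}$$
Only finitely many words are retained. The estimator $\hat\Theta(\nu)$ is the average over the $n$ pairs of $\sum_{\omega\text{ retained}}\hat T_\omega/(jj')$.

Return now to the original data and put
$$\Gamma(\nu)=\int\operatorname{cov}\{\log p(s),\log p(t)\}\,\nu(ds,dt).$$
Splitting each sample in half gives a paired model with $q=p$. Pairing different subpopulations gives one with $q$ an independent copy of $p$. In both we use sizes $\lfloor n/2\rfloor$ and $\lfloor m/2\rfloor$. The difference of the two targets is $\Gamma(\nu)$, and we define $\hat\Gamma(\nu)$ as the difference of the two estimators.

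#### 2.2.3 Estimating the Variances

Here we use $\chi=1$. We have $V=\Gamma(\nu_1)-\Gamma(\nu_2)$, where $\nu_1$ and $\nu_2$ are the uniform probability measures on the diagonal and on the square. Both are diffuse, and substituting $\hat\Gamma$ defines $\hat V$.

The functions $e_i(t)=\sqrt2\cos(\pi it)$, $i\ge1$, form an orthonormal basis for functions with integral zero. The entry $G_{ii'}=\langle e_i,Ge_{i'}\rangle$ equals $2\Gamma(\nu)$ for the diffuse measure $\nu=\frac12e_i(s)e_{i'}(t)\,ds\,dt$. This defines $\hat G_{ii'}$.

Fix $s_0\in(1/2,\beta\wedge1)$ and let $\|g\|_*^2=\sum_ii^{2s_0}\langle g,e_i\rangle^2$. The even periodic extensions of $\psi p$, $p\in\mathcal P$, are uniformly Hölder of order $\beta\wedge1$. Thus $\sum_{2^l\le i<2^{l+1}}\langle\psi p,e_i\rangle^2\le C2^{-2l(\beta\wedge1)}$ (Zygmund 2002, Section VI.3), and $\|\psi p\|_*^2\le B$ for a constant $B$.

For $l\le k$, set
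$$\hat\lambda_l=\sup_{\mathcal S}\ \min_{g\in\mathcal S,\ \|g\|_2=1}\ \sum_{i,i'}\hat G_{ii'}\langle g,e_i\rangle\langle g,e_{i'}\rangle,\qquad \hat F_k=\frac{\sum_{l\le k}\hat\lambda_l}{\hat V\vee\delta}.\tag{2.5}$$
The supremum is over $l$-dimensional spaces of functions with integral zero on which $\|g\|_*^2\le(B/\delta)\|g\|_2^2$.

## 3 Theoretical Results

Let $\theta$ be any one of $\lambda_k$, $V$, and $F_k$. Its minimax risk is
$$R_{n,m}=\inf_{\hat\theta}\ \sup_{\Pi\text{ satisfying (B1), (B2)}}E|\hat\theta-\theta(\Pi)|.$$
Allowing real arguments, define
$$\varepsilon_j(n,m)=(nm^j)^{-\beta j/(\gamma j-1)},\qquad\varepsilon(n,m)=n^{-1/2}\vee\sup_{j\ge2}\varepsilon_j(n,m).$$

**Theorem 3.1.** There is $\delta_0=\delta_0(\beta,M,k)>0$ such that the following hold for $0<\delta\le\delta_0$.

(i) For all $n,m\ge2$, $\ R_{n,m}\ge c\{\varepsilon(n,Cm)+e^{-Cm}\}$.

(ii) For each $a>0$ and all $m\ge n^a$, $\ R_{n,m}\asymp\varepsilon(n,m)$, with constants also depending on $a$.

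(iii) For $m\ge C\log^5n$, $\ R_{n,m}\le C\varepsilon\{n,m/(C\log^5n)\}$.

(iv) For each $\eta>0$ and all $n,m\ge2$, $\ R_{n,m}\le C_\eta(n^{-\beta/\gamma+\eta}+e^{-c_\eta m})$.

To describe the phase transitions, let
$$a_1=\frac1{8\beta},\qquad a_j=\frac1{\gamma j(j+1)-2j-1}\quad(j\ge2).$$
This sequence decreases strictly to zero.

**Corollary 3.1.** In the setting of Theorem 3.1, let $n\to\infty$ and $m=m(n)$.

(i) $R_{n,m}=O(n^{-1/2})$ if and only if $m\gtrsim n^{1/(8\beta)}$.

(ii) For each fixed $j\ge2$, if $n^{a_j}\le m\le n^{a_{j-1}}$, then $R_{n,m}\asymp\varepsilon_j(n,m)$.

(iii) If $\log\log n=o(\log m)$ and $\log m=o(\log n)$, then
$$R_{n,m}=n^{-\beta/\gamma}\exp\left[-\{2\beta\gamma^{-3/2}+o(1)\}\sqrt{\log n\,\log m}\right].$$

(iv) $R_{n,m}\to0$ if and only if $m\to\infty$. The risk is bounded by a negative power of $n$ if and only if $m\gtrsim\log n$.

The mean and covariance functions have only one transition in the polynomial range.

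**Theorem 3.2.** Over populations satisfying (B1), the minimax values of $E\|\hat\mu-\mu\|_2$ and $E\|\hat G-G\|_2$ are at least
$$c\{n^{-1/2}+(nm)^{-\beta/\gamma}\}.$$
For each fixed $a>0$, this order is attained whenever $m\ge n^a$. In particular, root-$n$ estimation of either function is possible if and only if $m\gtrsim n^{1/(2\beta)}$.

**Remark.** For $\beta=2$, the requirement $m\gtrsim n^{3/4}$ can thus be reduced to $n^{1/4}$ for $\mu$ and $G$, and to $n^{1/16}$ for the leading eigenvalues. Neither can be reduced further.

The eigenvalue bound of Qiu et al. is uniform over all indices. For that loss, Theorem 3.1(i) gives a lower bound, and Theorem 3.2 with Weyl's inequality gives an upper bound. We do not determine the exact uniform rate, nor the best constant in the exponential term. Our estimators use known $\beta,M,\delta$, and we make no claim about their computational cost.

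## 4 Lemmas and Proofs for the Upper Bounds

### 4.1 Truncation Error

In the paired model, let $C_1=(1-\rho)^{-1}$ and
$$W_r=\sum_{\mathbf l\in\mathbb N_0^r}\min\{2^{-\beta|\mathbf l|},\sigma(\mathbf l)\}.$$

**Lemma 4.1.** For either version of the estimator, uniformly over its admissible measures $\nu$,
$$\big[E\{\hat\Theta(\nu)-\Theta(\nu)\}^2\big]^{1/2}\lesssim n^{-1/2}+\rho^J+\sum_{r=1}^JC_1^rW_r .$$

*Proof.* Condition on one pair $(p,q)$. Write each factor in $\hat T_\omega$ as $u_i+z_i$, where $z_i$ is a centered function of its assigned observation. Expanding the product gives
$$\hat T_\omega-T_\omega=\sum_{S\ne\emptyset}U_{\omega,S}.$$
Here $U_{\omega,S}$ averages $H_S=\int\prod_{i\in S}z_i\prod_{i\notin S}u_i\,d\nu$ over assignments of distinct observations to $S$.

Suppose that $S$ has $r_1$ positions in the first part of the word and $r_2$ in the second, and let $r=r_1+r_2$. Two terms of the average are uncorrelated unless they use the same set of observations. Therefore
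$$EU_{\omega,S}^2\le\binom m{r_1}^{-1}\binom m{r_2}^{-1}EH_S^2\le(r/m)^rEH_S^2.$$

Centering in each observation is an orthogonal projection. We may thus bound $EH_S^2$ by replacing $z_i$ with $-\Delta_{l_i}(t_i,X)/M$. Expand the square as an integral against $\nu\otimes\nu$ and apply (2.2) to each observation. When $\chi=1$, keep the indicator belonging to the largest level in $S$. Its integral against $|\nu|\otimes|\nu|$ is at most $4\cdot2^{-\max\mathbf l_S}$. In both versions,
$$EH_S^2\le4\,b_{S^c}^2\,A^r\,2^{|\mathbf l_S|-\chi\max\mathbf l_S}.$$
The average of $U_{\omega,S}$ over the $n$ independent pairs consequently has root mean square at most $2b_{S^c}\sigma(\mathbf l_S)$.

It follows that each word of length at most $J$ contributes an error, before weighting by $1/(jj')$, of root mean square at most
$$2\sum_{S\ne\emptyset}b_{S^c}\min\{b_S,\sigma(\mathbf l_S)\}.\tag{4.1}$$
Indeed, for a retained word every minimum equals $\sigma(\mathbf l_S)$. For a discarded word some minimum equals $b_S$, and $|T_\omega|\le b_{S^c}b_S$.

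For each length $h$ we have $\sum_{j+j'=h}1/(jj')\le1$. Summing (4.1) with these weights gives at most
$$2\sum_{r=1}^JW_r\sum_{h\ge r}\binom hr\rho^{h-r}=2\sum_{r=1}^JC_1^{r+1}W_r.$$
Words longer than $J$ contribute at most $\sum_{h>J}\rho^h$. Finally, the left side of (2.3) is bounded, so its average over the pairs has standard deviation $O(n^{-1/2})$. Minkowski's inequality completes the proof. ∎

**Lemma 4.2.**

(i) For $0<\vartheta<2\beta/\gamma$, $\ W_r\le C_\vartheta^rx_r^\vartheta$.

(ii) If $\chi=1$ and $r\ge2$, then $C_1^rW_r\le2^{-r}\varepsilon_r\{n,m/(Cr^5)\}$.

(iii) If $\chi=1$, then $W_1\lesssim(nm)^{-1/2}\log(enm)$. If $\chi=0$, then $W_1\lesssim(nm)^{-\beta/\gamma}$.

*Proof.* Since $\min(y,z)\le y^{1-\vartheta}z^\vartheta$, each summand of $W_r$ is at most $x_r^\vartheta2^{-(\beta-\gamma\vartheta/2)|\mathbf l|}$. This gives (i).

Splitting a sum at the crossing point of two geometric sequences shows that
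$$\sum_{L\in\mathbb Z}\min(y2^{-vL},z2^{v'L})\le Cy^{v'/(v+v')}z^{v/(v+v')},\qquad v,v'\ge1/2.\tag{4.2}$$
For (ii), write $l_i=L-d_i$, where $L=\max\mathbf l$ and $\mathbf d\in\mathbb N_0^r$. The summand becomes
$$\min\{2^{\beta|\mathbf d|}2^{-\beta rL},\ x_r2^{-|\mathbf d|/2}2^{(r-1)L/2}\}.$$
By (4.2), its sum over $L$ is at most
$$Cx_r^{2\beta r/(\gamma r-1)}\,2^{-\beta|\mathbf d|/(\gamma r-1)}.$$
Summing over $\mathbf d$ yields $W_r\le(Cr)^r\varepsilon_r\{n,m/(Ar)\}$. As $\beta/\gamma>1/4$,
$$\varepsilon_r(n,m/K)\ge K^{r/4}\varepsilon_r(n,m),\qquad K\ge1.\tag{4.3}$$
Using (4.3) to absorb $(2C_1Cr)^r$ proves (ii).

For (iii), sum $\min(2^{-\beta l},x_1)$ directly when $\chi=1$, and use (4.2) when $\chi=0$. ∎

### 4.2 Rates of Convergence

Fix $\vartheta\in(0,2\beta/\gamma)$. Choose $\kappa$ so that $A\kappa\le1/e$ and $C_1C_\vartheta(A\kappa)^{\vartheta/4}\le1/2$. Then $\rho^J\lesssim e^{-cm}$.

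The sequence $(Ar/m)^r$ decreases for $1\le r\le J$. Lemma 4.2(i) therefore gives, for $1\le r_0\le J$,
$$\sum_{r=r_0}^JC_1^rW_r\le n^{-\vartheta/2}(Ar_0/m)^{\vartheta r_0/4}\le n^{-\vartheta/2}e^{-\vartheta r_0/4}.\tag{4.4}$$
For $r_0>J$ the sum is empty.

*Proof of the upper bounds in Theorem 3.1.* We first bound the root mean square error of $\hat\Theta$ with $\chi=1$, using Lemma 4.1.

For (iv), use (4.4) with $r_0=1$ and $\vartheta$ close to $2\beta/\gamma$.

For (ii) and (iii), take $\vartheta=\beta/\gamma$. In both cases $\rho^J+W_1\lesssim n^{-1/2}$. In (ii), choose the constant $r_0=\lceil2/(a\vartheta)\rceil$. The first bound in (4.4) is then $O(n^{-1/2})$, and each term with $2\le r<r_0$ is $O\{\varepsilon_r(n,m)\}$ by Lemma 4.2(ii).

In (iii), choose $r_0=\lceil(2/\vartheta)\log(en)\rceil$. The last bound in (4.4) is at most $n^{-1/2}$. By Lemma 4.2(ii), the terms with $2\le r<r_0$ sum to at most $\varepsilon[n,m/\{C\log^5(en)\}]$.

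Halving the sample sizes changes only the constants. Let $\epsilon$ denote the upper bound claimed in the part under consideration. We have shown that $\hat V$ and all the $\hat G_{ii'}$ have root mean square error $O(\epsilon)$, uniformly in $i,i'$. Since $s_0>1/2$,
$$\Xi^2:=\sum_{i,i'}(ii')^{-2s_0}(\hat G_{ii'}-G_{ii'})^2\quad\text{satisfies}\quad E\Xi^2\lesssim\epsilon^2 .$$
By Cauchy–Schwarz, the quadratic form in (2.5) is almost surely well defined and differs from $\langle g,Gg\rangle$ by at most $\Xi\|g\|_*^2$.

Next, $\sum_l\lambda_l\|\varphi_l\|_*^2=E\|f-\mu\|_*^2\le B$. Under (B2), every unit vector $g$ in the span of $\varphi_1,\dots,\varphi_k$ thus satisfies
$$\|g\|_*^2\le\sum_{l\le k}\|\varphi_l\|_*^2\le B/\delta.$$
The leading eigenspaces are therefore admissible in (2.5). By the Courant–Fischer formula, (2.5) evaluated at the true $G$ returns $\lambda_l$. Hence $\max_{l\le k}|\hat\lambda_l-\lambda_l|\le B\Xi/\delta$. Finally,
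$$|\hat F_k-F_k|\le\delta^{-1}\Big(\sum_{l\le k}|\hat\lambda_l-\lambda_l|+|\hat V-V|\Big).\qquad∎$$

*Proof of the upper bound in Theorem 3.2.* Take $\chi=0$ and $\vartheta=2\beta(1+a)/\{\gamma(1+2a)\}$. For $m\ge n^a$, this gives $(nm^2)^{-\vartheta/2}\le(nm)^{-\beta/\gamma}$. Use Lemma 4.2(iii) for $r=1$, Lemma 4.2(i) for $2\le r<r_0=\lceil2/(a\vartheta)\rceil$, and (4.4) for the remaining terms. The error in Lemma 4.1 is then $O\{n^{-1/2}+(nm)^{-\beta/\gamma}\}$.

Let $\nu_s$ be the unit mass at $s$ minus Lebesgue measure. Then $G(s,t)=4\Gamma(\nu_s\otimes\nu_t/4)$. With $q\equiv1$, whose observations can be simulated, we also have $\mu(s)=-2\Theta(\nu_s\otimes dt/2)/\log M$. The error bounds are uniform in $s$ and $t$, and integration finishes the proof. ∎

## 5 Lemmas and Proofs for the Lower Bounds

### 5.1 Two Populations with Matching Local Moments

Choose smooth orthonormal functions $\phi_1,\dots,\phi_{k+1}$ with integral zero and disjoint compact supports in $(0,1)$. Require $\phi_k$ to equal a positive constant on an interval $I$. Fix small $w_1>\dots>w_{k+1}>0$ so that the densities
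$$q_z\propto\exp\Big(\sum_{l\le k+1}w_lz_l\phi_l\Big),\qquad z\in\{-1,1\}^{k+1},$$
satisfy (B1) with a constant smaller than $M$. Set $\delta_0=w_k^2/2$.

Let $g_0$ be smooth with compact support in $(0,1)$, such that $0\le g_0\le1$ and $g_0\ge1/2$ on a set of measure at least $1/2$. Put
$$g(y)=g_0(4y)-\tfrac13g_0\{(4y-1)/3\}.$$
Then $\int g=0$ and $|g|\le1$. Divide $I$ into $D$ equal cells, and let $g_i$ be $g$ transported to the $i$th cell by an affine change of variable. Define
$$p_{z,\xi}=q_z\Big(1+\alpha\sum_{i=1}^D\xi_ig_i\Big),\qquad\alpha=\alpha_0D^{-\beta},\quad\xi\in[-1,1]^D.\tag{5.1}$$
Since $q_z$ is constant on $I$, this is a density whose cell probabilities do not depend on $\xi$. For a sufficiently small constant $\alpha_0\le1/10$, it belongs to $\mathcal P$ for all $D,z,\xi$.

For $j\ge2$, place mass $2^{1-j}\binom ji$ at $2i/j-1$, for $i=0,\dots,j$. The odd indices form a probability measure $\pi_+$, and the even indices form a probability measure $\pi_-$. The mean value theorem for finite differences gives, for smooth $H$,
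$$\int H\,d(\pi_+-\pi_-)=2(-1)^{j-1}j^{-j}H^{(j)}(\xi^*)\quad\text{for some }\xi^*\in[-1,1].\tag{5.2}$$
Thus the two measures share their moments up to order $j-1$. Both have mean zero, because their average is symmetric.

Let $Z$ be uniform on $\{-1,1\}^{k+1}$. Given $Z$, draw the $\xi_i$ independently from $\pi_{Z_k}$ under $\Pi_+$, and from $\pi_{-Z_k}$ under $\Pi_-$. In both cases the random density is $p_{Z,\xi}$. All constants below are independent of $j$ and $D$.

### 5.2 Perturbation of the Eigenvalues

**Lemma 5.1.** Let $\zeta(y)=\frac12\int\log\{1+\alpha\xi g(y)\}\,d(\pi_+-\pi_-)(\xi)$. Then
$$\int\zeta\ge\frac13\int|\zeta|\qquad\text{and}\qquad\int\zeta\ge(c\alpha)^j .$$

*Proof.* By (5.2),
$$\zeta(y)=\frac{(j-1)!}{j^j}\left\{\frac{\alpha g(y)}{1+\alpha\xi^*(y)g(y)}\right\}^j .$$
The denominator in braces lies in $[0.9,1.1]$. Also $\int_{g<0}|g|^j=3^{1-j}\int_{g>0}g^j$. Hence
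$$\int_{g<0}|\zeta|\le3\Big(\frac{1.1}{2.7}\Big)^j\int_{g>0}\zeta\le\frac12\int_{g>0}\zeta ,$$
which proves the first inequality. The second follows from $\int_{g>0}g^j\ge2^{-j-3}$ and $j!/j^j\ge e^{-j}$. ∎

**Lemma 5.2.** If $\alpha_0$ is sufficiently small, both populations satisfy $\lambda_k\ge\delta_0$, and
$$\theta(\Pi_+)-\theta(\Pi_-)\ge(cD^{-\beta})^j\qquad\text{for }\theta\in\{\lambda_k,V,F_k\}.$$

*Proof.* Let $\zeta_D$ consist of a copy of $\zeta$ on every cell, and vanish outside $I$. Put $v=\zeta_D-\int\zeta_D$ and $\Lambda=\langle\phi_k,v\rangle$. By Lemma 5.1 and the choice of the $\phi_l$,
$$\Lambda\ge(c\alpha)^j,\qquad\|v\|_1\le C\Lambda,\qquad\langle\phi_l,v\rangle=0\quad(l\ne k).\tag{5.3}$$
The definition of $\zeta$ also gives $\|v\|_\infty\le C\alpha$.

Under $\Pi_\pm$, the conditional mean $E(f\mid Z)$ equals a nonrandom function plus
$$\sum_{l\ne k}w_lZ_l\phi_l+Z_k(w_k\phi_k\pm v).$$
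The kernel $K=E\operatorname{cov}(f\mid Z)$ is the same under both populations, since each uses $\pi_+$ and $\pi_-$ with equal probability. Moreover, $\|K\|_\infty\le C\alpha^2$. The two covariances are therefore the endpoints $\tau=\pm1$ of the path
$$G_\tau=\sum_{l\le k+1}w_l^2\phi_l\otimes\phi_l+v\otimes v+K+\tau w_k(\phi_k\otimes v+v\otimes\phi_k).$$
For $|\tau|\le1$, this kernel is nonnegative definite and lies within $O(\alpha)$ of its first sum in supremum norm.

For small $\alpha_0$, Weyl's inequality shows that the first $k+1$ eigenvalues $\lambda_{l,\tau}$ are simple and equal $w_l^2+O(\alpha)$. In particular, $\lambda_{k,\tau}\ge\delta_0$. The change in a suitably signed eigenfunction is at most a constant times the operator perturbation divided by the eigengap (Bosq 2000, Lemma 4.3). Hence $\|\varphi_{l,\tau}-\phi_l\|_2=O(\alpha)$. The identity $\varphi_{l,\tau}=\lambda_{l,\tau}^{-1}G_\tau\varphi_{l,\tau}$ gives the same bound in supremum norm.

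Differentiating the simple eigenvalues and using (5.3), we obtain
$$\frac{d\lambda_{l,\tau}}{d\tau}=2w_k\langle\varphi_{l,\tau},\phi_k\rangle\langle\varphi_{l,\tau},v\rangle=2w_k\Lambda\,[1\{l=k\}+O(\alpha)].$$
The trace $V_\tau$ has derivative exactly $2w_k\Lambda$. Consequently,
$$\frac{dF_{k,\tau}}{d\tau}=\frac{2w_k\Lambda}{V_\tau}\{1-F_{k,\tau}+O(\alpha)\}.$$
Here $V_\tau\le C$ and $1-F_{k,\tau}\ge\lambda_{k+1,\tau}/V_\tau\ge c$. For small $\alpha_0$, the derivatives of all three targets are at least $c\Lambda$. Integrating over $\tau$ proves the lemma. ∎

### 5.3 Results Related to KL Divergence

**Lemma 5.3.** Let $\mathbb P_\pm$ be the distributions of the data under $\Pi_\pm$. They coincide if $j>m$. In general, their Kullback–Leibler (KL) divergence satisfies
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4nD\,(2Mm\alpha^2/D)^j\exp(4Mm\alpha^2/D).$$

*Proof.* Consider one subpopulation and reveal $Z$, which can only increase the divergence. The joint law of $Z$, the cell memberships, and the observations outside $I$ is the same under both populations. Given these, the $\xi_i$ keep their conditional law given $Z$, and different cells are independent.

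In a cell containing $r$ observations, their rescaled positions have one of the two densities
$$P_\pm(y)=\int\prod_{i=1}^r\{1+\alpha\xi g(y_i)\}\,d\pi_\pm(\xi),\qquad y\in[0,1]^r.$$
These coincide when $r<j$, which proves the first claim.

Both $\pi_\pm$ have mean zero, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality thus gives $P_\pm\ge e^{-r\alpha^2}$. The products $\prod_{i\in S}g(y_i)$ are orthogonal and have norm at most one. By moment matching, the $\chi^2$ divergence in either direction is at most
$$4e^{r\alpha^2}\sum_{i\ge j}\binom ri\alpha^{2i}\le4\binom rj\alpha^{2j}e^{2r\alpha^2}.$$
The same bound holds for the KL divergence.

Given $Z$, the count $r$ is binomial with $m$ trials and success probability $x\le M/D$. For $z=e^{2\alpha^2}$ we have $z\le2$ and $z-1\le4\alpha^2$, so
$$E\Big[\binom rjz^r\,\Big|\,Z\Big]=\binom mj(xz)^j\{1+x(z-1)\}^{m-j}\le(2Mm/D)^je^{4Mm\alpha^2/D}.$$
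Summing over the $D$ cells and $n$ subpopulations gives the bound. ∎

### 5.4 Completion of the Proofs

We use Le Cam's two-point bound. If two data distributions have KL divergence at most $1/2$, then under one of them any estimator errs by at least half the parameter separation with probability at least $1/4$.

*Proof of the lower bounds in Theorem 3.1.* For any $j\ge2$, take
$$D=\big\lceil(nm^j)^{1/(\gamma j-1)}\big\rceil.$$
Then $nD(mD^{-\gamma})^j\le1$, and in particular $mD^{-\gamma}\le1$. By Lemma 5.3, the divergence is at most $4(2M\alpha_0^2)^je^{4M\alpha_0^2}$. For small $\alpha_0$, this is at most $1/2$ for every $j$. Lemma 5.2 and (4.3) now give
$$R_{n,m}\ge c^j\varepsilon_j(n,m)\ge\varepsilon_j(n,Cm),$$
with $C$ independent of $j$.

Taking instead $j=m+1$ and $D=1$ makes the data distributions identical. This gives $R_{n,m}\ge c^{m+1}\ge e^{-Cm}$.

For the term $n^{-1/2}$, use the density $q_Z$ with independent signs, where $EZ_k=x$ and the other signs are symmetric. Compare $x=x_0$ with $x=x_0+cn^{-1/2}$, for small fixed $x_0,c>0$. Both populations satisfy (B2), and the divergence is at most $1/2$ even if all signs are revealed. Only the eigenvalue $\lambda_k=w_k^2(1-x^2)$ changes. Since $w_{k+1}>0$, all three targets change by order $n^{-1/2}$. This proves (i).

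When $m\ge n^a$, every term with $j\ge2/a$ satisfies $\varepsilon_j(n,m)\le m^{-j/4}\le n^{-1/2}$. Replacing $m$ by $Cm$ changes the finitely many other terms by bounded factors. Thus (i) implies the lower bound in (ii). ∎

*Proof of Corollary 3.1.* At $m=n^a$, we have $\varepsilon_j=n^{-E_j(a)}$, where $E_j(a)=\beta j(1+ja)/(\gamma j-1)$. Direct calculation gives
$$E_{j+1}(a)-E_j(a)=\frac{\beta(a/a_j-1)}{(\gamma j-1)(\gamma j+\gamma-1)}\quad(j\ge2),\qquad E_2(a_1)=\frac12 .$$
With Theorem 3.1(ii), this proves (ii) and sufficiency in (i). Necessity follows from $R_{n,m}\gtrsim\varepsilon_2(n,m)$.

Under the conditions of (iii),
$$-\frac\gamma\beta\log\varepsilon_j(n,m)=\log n+\frac{\log n}{\gamma j-1}+j\log m+O(\log m),$$
uniformly in $j$. The minimum over $j$ is $\log n+2(\log n\log m/\gamma)^{1/2}+O(\log m)$. The changes to $m$ in Theorem 3.1(i) and (iii) multiply $\log m$ by $1+o(1)$, which proves (iii).

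Part (iv) follows from Theorem 3.1(i) and (iv). ∎

*Proof of the lower bound in Theorem 3.2.* The two populations indexed by $x$ above also separate $\mu$ and $G$ by order $n^{-1/2}$.

For the other term, fix $z$ and take $D=8\lceil(nm)^{1/\gamma}\rceil$. For $\xi\in\{-1,1\}^D$, let the population give probability $1/2$ each to $p_{z,\xi}$ and the uniform density. With $f_\xi=\psi p_{z,\xi}$, its mean is $f_\xi/2$ and its covariance is $f_\xi\otimes f_\xi/4$.

The Varshamov–Gilbert bound provides at least $2^{D/8}$ sign vectors at pairwise Hamming distance at least $D/8$. Two such log-densities differ only on $I$, so centering retains at least the fraction $1-|I|$ of their squared distance. Hence $\|f_\xi-f_{\xi'}\|_2\gtrsim\alpha$. For small $\alpha_0$ we also have $\|f_\xi+f_{\xi'}\|_2\ge c$, and so
$$\|f_\xi\otimes f_\xi-f_{\xi'}\otimes f_{\xi'}\|_2\ge2^{-1/2}\|f_\xi-f_{\xi'}\|_2\,\|f_\xi+f_{\xi'}\|_2\gtrsim\alpha .$$
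Pairwise KL divergences are at most $Cnm\alpha^2\le C\alpha_0^2D$. For small $\alpha_0$, Fano's method (Tsybakov 2009, Chapter 2) gives a risk of at least $c\alpha\asymp(nm)^{-\beta/\gamma}$. ∎

**Remark.** For $\beta=2$, the remaining population conditions of Qiu et al. do not remove the lower bound in Theorem 3.1. The densities (5.1) are smooth and constant near the endpoints, so they extend to a slightly larger interval as in their (A1). Observations outside $\mathcal T$ would depend only on $Z$, which the proof reveals. Their (C1) holds because the populations have finite support.

Their requirement (C2) of distinct nonzero eigenvalues can be met by an arbitrarily small perturbation. Move the finitely many centered log-densities linearly toward a configuration whose weighted, centered Gram matrix has distinct eigenvalues. The discriminant along this path is a nonzero polynomial, so it vanishes at only finitely many points. For fixed $n,m$, the targets and the KL divergences vary continuously along the path.
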